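# The number of forward passes needed to fine-tune a wide network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large pretrained networks can be fine-tuned without gradients, using far fewer forward passes than they have parameters. Existing explanations assume that the Hessian of the loss has low effective rank. We compute the cost from the pretrained network itself. For a small change $\delta$ of the outputs, the optimal number of forward passes among rotation-invariant algorithms is asymptotically $\|\delta\|\|G\|-\langle\delta,G\rangle$. Here $G$ is the Laplacian of the outputs with respect to the weights, and the inner product is that of the tangent kernel. We also derive the limiting dynamics of the two-point method MeZO, and show that no black-box algorithm improves on its order of complexity in the worst case.

## 1 Introduction

Zeroth-order methods train a network by comparing its outputs under perturbations of the weights. Their classical guarantees are slower than those of gradient descent by a factor $P$, the number of parameters (Nesterov & Spokoiny, 2017). Nevertheless, the two-point method MeZO fine-tunes language models with billions of parameters in tens of thousands of steps (Malladi et al., 2023a).

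The usual explanation replaces $P$ by an effective rank of the Hessian, which is assumed to be small. It leaves open how the cost grows with the size of the network. It also does not quantify why MeZO needs a prompt that brings the pretrained outputs close to their targets.

When the outputs move only a little, gradient descent follows the tangent kernel of the pretrained network (Malladi et al., 2023b). One might expect the same of zeroth-order methods, at a cost independent of the width. However, a zeroth-order update consists mostly of noise, and the second-order effect of this noise can be as large as the first-order effect of the signal.

We therefore ask: given a pretrained network and a desired change of its outputs, how many forward passes are necessary, and how many suffice?

### 1.1 Contributions

We consider networks of width $m$, so that typically $P\asymp m^2$, whose outputs must move by a small amount $\chi$. The pretrained weights are deterministic and subject only to norm bounds. The architecture may contain shared weights, residual connections, normalization and attention.

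- We determine the query complexity of rotation-invariant algorithms, instance by instance and with its leading constant. It equals $\chi m$ times the defect in the Cauchy–Schwarz inequality between the target and the normalized Laplacian of the network (Theorem 1).
- We prove that MeZO with step size $\eta$ follows kernel gradient descent plus an explicit drift of strength $\eta\chi m$, on training and test inputs (Theorem 2). At fixed accuracy, $O(1+\chi m)$ steps reproduce the predictions of backpropagation.
- We show that order $\chi m$ is necessary in the worst case for all black-box algorithms, including those with sparse, low-rank or adaptive perturbations (Theorem 3).

The cost is thus of order $\chi\sqrt P$, and it is proportional to the distance between the pretrained outputs and their targets.

### 1.2 Related works

Malladi et al. (2023a) bound the slowdown of MeZO under a local effective rank assumption. Yue et al. (2023) obtain rates from a uniform bound on the trace norm of the Hessian; see also arXiv:2612.06907. In this line of work the curvature bound is a hypothesis on the objective. To our knowledge, neither a sharp query complexity nor a limit of the predictions at the critical step size was known for pretrained deep networks.

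Zhang et al. (2026) and Li et al. (2026) describe zeroth-order training through randomly projected tangent kernels. The latter find an approximation error for the kernel that does not depend on $P$. Sarkar et al. (2025) show that evolution strategies linearize for perturbations of scale $o(P^{-1/2})$. Our results concern the second-order term, which a kernel description omits and which accumulates along the trajectory. On quadratic objectives, the competition between this term and the gradient is classical (Beyer, 2001).

Training in random subspaces was introduced by Li et al. (2018) and applied to fine-tuning by Aghajanyan et al. (2021). Larsen et al. (2022) relate the required dimension to the Gaussian width of a sublevel set. Proposition 2 gives this dimension in closed form in our setting.

Jacot et al. (2020) studied the Laplacian $G$ through layerwise recursions for second derivatives, and showed that it is asymptotically Gaussian at random initialization. We use such recursions for deterministic weights, for which $G$ can be larger by a factor $\sqrt m$. The idea of controlling curvature through the delocalization of backpropagated vectors is due to Liu et al. (2020).

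## 2 Setup

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell_p$ norm. A number $K\ge1$ is fixed throughout. Constants $C,c>0$ depend only on $K$ unless stated otherwise.

### 2.1 Pretrained networks

The trainable parameters $\theta\in\mathbb R^P$, with $P\ge m$, form at most $K$ matrices, each with at most $Km$ rows and columns. We denote the largest of their operator norms by $\|\theta\|_{\rm op}$.

On an input $x$ with $|x|\le K$, the network computes vectors $h_0=x,h_1,\dots,h_L$ of dimension at most $Km$, where $L\le K$. Its output is the scalar $f_\theta(x)=h_L$. Each node $\ell\ge1$ has one of three types.

1. *Linear:* $h_\ell=Wh_i$, where $i<\ell$ and $W$ is one of the trainable matrices. A matrix may be used several times.
2. *Activation:* $h_\ell=m^{-1/2}\sigma(\sqrt m\,h_i)$ coordinatewise, where $i<\ell$. The function $\sigma\in C^3$ may depend on the node, and $|\sigma(0)|,|\sigma'|,|\sigma''|,|\sigma'''|\le K$.
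3. *Mixing:* $h_\ell=\Psi(h_0,\dots,h_{\ell-1})$ for a fixed $C^3$ map $\Psi$. On the Euclidean ball of radius $r$, the map and its first three derivatives have norm at most $K(1+r)^K$.

Mixing nodes include constants, sums, frozen matrices of bounded norm and the normalization $h/\sqrt{|h|^2+\varepsilon_0}$. They also include softmax attention with logits $\langle q,k\rangle$ over a bounded number of tokens and heads. Biases and the readout are matrices with one column or one row. The neurons are the coordinates of $\sqrt m\,h_\ell$, so this is the scaling under which wide networks learn features (Yang & Hu, 2021).

Fix pretrained weights $\theta_0$ and inputs $x_1,\dots,x_N$, which may include test inputs. A network with several outputs is handled by counting each input–output pair separately. Let $b_\ell=\partial f/\partial h_\ell$ be the backpropagated vector at $\theta_0$.

**Definition 1.** The pretrained network is *regular* if $\|\theta_0\|_{\rm op}\le K$ and $m^{1/4}|b_\ell|_4\le K$ for every activation node $\ell$ and every input $x_i$.

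The second condition says that the coordinates of $\sqrt m\,b_\ell$ have a bounded empirical fourth moment. Both conditions concern $\theta_0$ only, and nothing is assumed about how $\theta_0$ was obtained.

### 2.2 Tangent kernel and Laplacian

We measure changes of the outputs in units of $\chi\in(0,1/2]$:
$$Y(\theta)=\chi^{-1}\big(f_\theta(x_i)-f_{\theta_0}(x_i)\big)_{i\le N}.$$
Let $J$ be the $N\times P$ matrix with rows $\nabla_\theta f_{\theta_0}(x_i)$. The tangent kernel, the Laplacian and the normalized Laplacian are
$$\Theta=JJ^T,\qquad G_i=\operatorname{Tr}\nabla^2_\theta f_{\theta_0}(x_i),\qquad g=G/m .$$
For a regular network, the entries of $\Theta$ and $g$ are bounded by $C$ (Appendix B).

*Remark 1.* Take $f=\langle w,m^{-1/2}\sigma(\sqrt m\,Wx)\rangle$ with $|x|=1$ and with $Z=\sqrt m\,Wx$ standard Gaussian. Then $g=m^{-1/2}\sum_jw_j\sigma''(Z_j)$. For an independent readout with $\mathcal N(0,1/m)$ entries, $g$ is of order $m^{-1/2}$. A gradient step on the readout from zero instead gives a multiple of $w=m^{-1/2}\sigma(Z)$, for which $g\to\mathbb E[\sigma(Z_1)\sigma''(Z_1)]$. This limit is nonzero for tanh and softplus. A single step of pretraining can thus make $g$ of order one.

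### 2.3 Zeroth-order algorithms

A *query*, or forward pass, returns $Y(\theta)$ at a chosen point $\theta$. An algorithm makes adaptive, possibly random queries and returns an update $\xi\in\mathbb R^P$.

A *basis-free* algorithm works in unknown coordinates. It queries $\zeta\mapsto Y(\theta_0+O\zeta)$ for a hidden Haar-distributed orthogonal matrix $O$, and its answer $\zeta$ defines the update $\xi=O\zeta$. The matrix $O$ does not affect the law of a rotation-equivariant method. The model therefore covers MeZO, Gaussian evolution strategies, and their equivariant variants with momentum, line search or covariance adaptation.

To define MeZO, let $\mathcal C_0,\mathcal C_1,\dots:\mathbb R^N\to\mathbb R$ be i.i.d. random costs, such as minibatch costs, with mean $\mathcal C$. We assume
$$|\nabla\mathcal C_k(0)|_1\le K,\qquad|\nabla\mathcal C_k(y)-\nabla\mathcal C_k(y')|_1\le K|y-y'|_\infty .\tag{2.1}$$
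Convexity is not required. With $\mathcal L_k(\theta)=\chi^2\mathcal C_k(Y(\theta))$ and independent directions $u_k\sim\mathcal N(0,I_P)$, the iteration is
$$\theta_{k+1}=\theta_k-\eta\,\frac{\mathcal L_k(\theta_k+\mu u_k)-\mathcal L_k(\theta_k-\mu u_k)}{2\mu}\,u_k .\tag{2.2}$$

## 3 Main Theorems

### 3.1 The query complexity

**Theorem 1.** *Consider a sequence of regular networks, with $K$ and $N$ fixed, such that $\chi\to0$ and $\chi m\to\infty$. Suppose that $\Theta\to\Theta_\infty\succ0$ and $g\to g_\infty\neq0$. Write $\langle a,b\rangle_\Theta=a^T\Theta_\infty^{-1}b$ and*
$$\alpha^*(y)=\|y\|_\Theta\|g_\infty\|_\Theta-\langle y,g_\infty\rangle_\Theta .$$
*There is $c_0>0$, depending only on $K$ and $g_\infty$, such that the following holds for every nonzero $y\in\mathbb R^N$ and every $\alpha>0$.*

- *If $\alpha>\alpha^*(y)$, some basis-free algorithm makes at most $\alpha\chi m$ queries and returns $\xi$ such that $Y(\theta_0+\xi)\to y$ and $m|\xi|^2/P\to0$ in probability.*
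- *If $\alpha<\alpha^*(y)$, there is $\varepsilon>0$ such that every sequence of basis-free algorithms making at most $\alpha\chi m$ queries satisfies*
$$\mathbb P\big(|Y(\theta_0+\xi)-y|_\infty\le\varepsilon\ \text{ and }\ m|\xi|^2/P\le c_0\big)\to0 .$$

In terms of the desired change $\delta=\chi y$, the threshold is
$$\|\delta\|_\Theta\|G\|_\Theta-\langle\delta,G\rangle_\Theta+o(\chi m).$$
The condition $m|\xi|^2/P\le c_0$ asks that the entries of the update be, in root mean square, a small fraction of the natural weight scale $m^{-1/2}$. It excludes updates that overwrite the pretrained weights. The queries themselves are unrestricted.

*Proof.* By Lemma 4, the update returned after $n-1$ queries lies in a uniformly distributed subspace of dimension $n$. Proposition 2 shows that such a subspace contains no admissible solution below the threshold. Above the threshold, Proposition 3 finds a solution with $n+1$ queries. These results are proved in Appendix C. ∎

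### 3.2 The network on a random subspace

The main ingredient is that, on a random subspace, the Hessian of each output can be replaced by its trace. The replacement is uniform over the subspace, so it applies to points chosen adaptively. For a fixed input $x\in\{x_1,\dots,x_N\}$ with Laplacian $G_x$, set
$$R(\xi)=f_{\theta_0+\xi}(x)-f_{\theta_0}(x)-\langle\nabla f_{\theta_0}(x),\xi\rangle .$$

**Proposition** (Proposition 1 in Appendix C). *Let $U$ be a $P\times n$ standard Gaussian matrix. Suppose that $r^2m\le\lambda$ and $r\sqrt n\le\lambda$, where $\lambda\le c$. With probability at least $1-3e^{-n}$,*
$$\sup_{|z|\le r}\Big|R(Uz)-\tfrac12|z|^2G_x\Big|\le C\lambda\Big(\sqrt{\lambda\log(1/\lambda)}+e^{-n/2}\Big).$$

This explains the formula for $\alpha^*$. Take $n=\alpha\chi m$ and $|z|^2=s\chi/m$. The linear part of $Y$ then ranges over the ellipsoid $\|\cdot\|_\Theta^2\le\alpha s$, while the second-order part translates this ellipsoid by $sg/2$. The target is reachable when $\|y-sg_\infty/2\|_\Theta^2\le\alpha s$ for some $s$. Expanding the square gives
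$$\min_{s>0}\frac{\|y-sg_\infty/2\|_\Theta^2}{s}=\alpha^*(y),\qquad\text{attained at }s^*=\frac{2\|y\|_\Theta}{\|g_\infty\|_\Theta}.\tag{3.1}$$

### 3.3 The dynamics of MeZO

Define
$$\kappa=\eta\chi m,\qquad\nu=\mu^2m/\chi,\qquad q(y)=\mathbb E\big[\nabla\mathcal C_0(y)^T\Theta\nabla\mathcal C_0(y)\big],$$
and consider the equation
$$\partial_ty=-\Theta\nabla\mathcal C\big(y+\tfrac\nu2g\big)+\tfrac\kappa2\,q\big(y+\tfrac\nu2g\big)\,g,\qquad y(0)=0.\tag{3.2}$$

**Theorem 2.** *Let the network be regular. Suppose that $\eta\le1$, $\kappa\le K$, $\eta T\le K$ and $0<\mu^2\le K\eta\chi^2$. If the solution of (3.2) satisfies $|y(t)|_\infty\le K$ on $[0,\eta T]$, then*
$$\mathbb E\min\Big(1,\max_{k\le T}|Y(\theta_k)-y(k\eta)|_\infty\Big)\le C\mathcal E,\qquad\mathcal E=\log^2(2N)\Big(\sqrt{\chi\log(1/\chi)}+\sqrt\eta\Big).$$

The proof is in Appendix D. For $\kappa=\nu=0$, equation (3.2) is kernel gradient descent, which gives a comparison with backpropagation.

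**Corollary 1.** *Let the network be regular, with $\eta\le1$, $\eta T\le K$ and $0<\mu^2\le K\eta\chi^2$. Let $\bar\theta_k$ be gradient descent on $\chi^2\mathcal C\circ Y$ from $\theta_0$ with step size $\eta$. Then*
$$\mathbb E\min\Big(1,\max_{k\le T}|Y(\theta_k)-Y(\bar\theta_k)|_\infty\Big)\le C(\eta\chi m+\mathcal E).$$

*Proof.* We may assume that $\kappa$ and $\mathcal E$ are small. The vector field of $\partial_tv=-J^T\nabla\mathcal C(Jv)$ is $C$-Lipschitz, so the solution started at $0$ satisfies $|v(t)|\le C$ on $[0,K]$.

Since $\nu\le K\kappa$, Grönwall's inequality shows that the solution of (3.2) stays within $C\kappa$ of $Jv(t)$. Theorem 2 then applies, with a larger value of $K$.

Now let $v_k=(\bar\theta_k-\theta_0)/\chi$. As long as $|v_k-v(k\eta)|\le1$, Lemma 2(ii) with $\rho=C\sqrt\chi$ shows that each output gradient is within $C\sqrt\chi$ of its initial value, and that $|Y(\bar\theta_k)-Jv_k|_\infty\le C\sqrt\chi$. Thus $v_k$ is an Euler scheme for $v$ with an error $C\sqrt\chi$ in the vector field. Grönwall's inequality gives $|v_k-v(k\eta)|\le C(\sqrt\chi+\eta)$ for all $k\le T$. ∎

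Over a fixed time horizon, $O(\chi m/\varepsilon+\log^4(2N)/\varepsilon^2)$ steps therefore give accuracy $\varepsilon$, up to the term of $\mathcal E$ that vanishes with $\chi$.

#### 3.3.1 Squared loss

For quadratic costs, $\mathcal L_k$ is the usual squared loss, with labels at distance $O(\chi)$ from the pretrained outputs. Consider full batches and $\nu\to0$.

With one training input, the residual $e=y-y^*$ satisfies
$$\partial_te=-\Theta e\,(1-\kappa ge/2).$$
It tends to zero if $\kappa ge(0)<2$ and blows up if $\kappa ge(0)>2$. The sign of the Laplacian matters: when $ge(0)<0$, the noise accelerates training.

For a training set $X$ with $\Theta_{XX}$ invertible and a test input $x$, integrating (3.2) gives
$$y_x(t)=\Theta_{xX}\Theta_{XX}^{-1}y_X(t)+\frac\kappa2\Big(\int_0^tq(y(t'))\,dt'\Big)\big(g_x-\Theta_{xX}\Theta_{XX}^{-1}g_X\big).$$
Even when MeZO fits the labels, its prediction differs from kernel regression by a multiple of the interpolation error of the Laplacian.

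#### 3.3.2 Classification

The cross-entropy of the logits $f_\theta/\chi$ satisfies (2.1). A readout with entries of order $m^{-1/2}$, acting on neurons of order one, corresponds to $\chi=m^{-1/2}$. In this case the critical number of forward passes is of order $\sqrt m\asymp P^{1/4}$.

### 3.4 Structured perturbations

Sparse, layerwise and low-rank methods use the coordinates of $\theta$, so Theorem 1 does not apply to them. They can do better on particular instances, for example when training the readout alone suffices. In the worst case they gain nothing.

**Theorem 3.** *For every $m$ there is a random network with one input, $P=m^2$ trainable weights and a frozen readout, with the following properties. It is regular for an absolute constant $K$ with probability $1-O(1/m)$, it has $g=1$, and $\Theta\to1$ in probability. Every algorithm that knows $\theta_0$ and makes $T<m$ exact queries returns an update $\xi$ with*
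$$Y(\theta_0+\xi)\ge-\frac{Q}{2\chi m},$$
*where $Q$ is a sum of squares of $T+1$ independent standard Gaussians.*

The proof is in Appendix E. Here there is no restriction on the size of $\xi$.

When $\chi\to0$ and $\chi m\to\infty$, reaching $y=-1$ requires $(2-o(1))\chi m$ queries, which matches $\alpha^*(-1)=2$. By Theorem 2 with $\mathcal C(y)=y$ and $\kappa=1$, MeZO reaches this target in $2\chi m$ steps of two queries each. On this instance it is within a factor two of the best possible algorithm.

## 4 Conclusion

The cost of fine-tuning with forward passes is determined by the tangent kernel and the Laplacian of the pretrained network. The kernel gives the signal that random directions can carry, and the Laplacian gives the bias that comes with them. Together they yield both the optimal number of queries and the trajectory of MeZO.

The analysis covers small output changes, smooth activations, and bounded depth and context length. ReLU and gated activations, and changes of order one in the outputs, are outside its scope.

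## A Proofs

We use the following standard facts. Below, $u$ is a standard Gaussian vector.

**(F1)** If $F$ is $\Lambda$-Lipschitz, then $\mathbb P(|F(u)-\mathbb EF(u)|>\Lambda t)\le2e^{-t^2/2}$. If $\mathbb P(u\in B)\ge1/2$, then $\mathbb P(\operatorname{dist}(u,B)>t)\le e^{-t^2/2}$ (Ledoux, 2001).

**(F2)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$. The unit ball and the unit sphere of $\mathbb R^n$ have $\varepsilon$-nets of size at most $(1+2/\varepsilon)^n$ (Vershynin, 2012).

**(F3)** A martingale in $\mathbb R^N$ with $M_0=0$ satisfies
$$\mathbb E\max_k|M_k|_\infty^2\le C\log(2N)\sum_k\mathbb E|M_{k+1}-M_k|_\infty^2 .$$
This follows from Doob's inequality and the 2-smoothness of $\ell_p$ with $p=2+\log N$ (Pinelis, 1994).

**(F4)** A real Lipschitz function on a subset of $\mathbb R^P$ extends to $\mathbb R^P$ with the same Lipschitz constant and the same supremum norm. One takes the McShane extension and truncates it.

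## B Preliminaries

Fix one input $x$ of a regular network. Write $H=\nabla^2f_{\theta_0}(x)$ and $A_\ell=D_\theta h_\ell(\theta_0)$. Let $\varphi_\ell(\theta,h_{<\ell})$ be the map defining node $\ell$. Its derivatives are evaluated at the pretrained values unless stated otherwise.

**Lemma 1.** *If $\|\xi\|_{\rm op}\le2$, then $|h_\ell(\theta_0+\xi)|\le C$ and $|D_\theta h_\ell(\theta_0+\xi)v|\le C\|v\|_{\rm op}\le C|v|$. Moreover $|b_\ell|\le C$. If $e_0=0$ and*
$$e_\ell=D_h\varphi_\ell\,e_{<\ell}+s_\ell,\tag{B.1}$$
*then $|e_\ell|\le C\sum_{i\le\ell}|s_i|$ and $e_L=\sum_\ell\langle b_\ell,s_\ell\rangle$.*

*Proof.* Each type of node maps bounded vectors to bounded vectors. On bounded sets it satisfies $\|D_h\varphi_\ell\|\le C$ and $|D_\theta\varphi_\ell\,v|\le C\|v\|_{\rm op}$. The bounds follow by induction over the at most $K$ nodes. The last identity is the chain rule defining $b_\ell$. ∎

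For a vector $v$, put $[v]=m^{1/4}|v|_4$. With $\odot$ the coordinatewise product, Hölder's inequality gives
$$\sqrt m\,|v\odot w|\le[v][w],\qquad m\sum_j|v_j||w_j|^3\le[v][w]^3.\tag{B.2}$$
Define a norm on $\mathbb R^P$ and a convex set by
$$\|\xi\|_x=\max\big(\|\xi\|_{\rm op},\ \max_\ell[A_\ell\xi]\big),\qquad\mathcal B_\rho=\{\xi'+\xi'':\ \|\xi'\|_x\le\rho,\ |\xi''|\le\rho^2\}.$$
The first summand will contain the noise of an update, and the second its adaptively chosen part.

**Lemma 2.** *Let $\rho\le1$.*

1. *If $\xi\in\mathcal B_\rho$, then $|h_\ell(\theta_0+\xi)-h_\ell(\theta_0)-A_\ell\xi|\le C\rho^2$ for all $\ell$. In particular $|R(\xi)|\le C\rho^2$.*
2. *If $\xi\in\mathcal B_\rho$, then $|\nabla R(\xi)|\le C\rho$.*
3. *For every $\xi$, $|\xi^TH\xi|\le C\|\xi\|_x^2$. If $\|\xi\|_x\le1$, then $|R(\xi)-\frac12\xi^TH\xi|\le C\|\xi\|_x^3$.*

*Proof.* Let $\delta_\ell=h_\ell(\theta_0+\xi)-h_\ell(\theta_0)$. By Lemma 1, $|\delta_\ell|\le C\rho$. For an activation node reading $h=h_i(\theta_0)$, define
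$$\psi_j(d)=m^{-1/2}\big(\sigma(\sqrt m(h_j+d))-\sigma(\sqrt m\,h_j)\big)-\sigma'(\sqrt m\,h_j)\,d$$
for each coordinate $j$, and let $\sigma''_j=\sigma''(\sqrt m\,h_j)$. The bounds on $\sigma$ give
$$|\psi_j'(d)|\le C\min(1,\sqrt m|d|),\qquad\big|\psi_j(d)-\tfrac12\sqrt m\,\sigma_j''d^2\big|\le Cm|d|^3.\tag{B.3}$$

(i) The vectors $e_\ell=\delta_\ell-A_\ell\xi$ satisfy (B.1), where $s_\ell$ is the first-order Taylor remainder of $\varphi_\ell$ for the increment $(\xi,\delta_{<\ell})$. We prove $|s_\ell|\le C\rho^2$ by induction.

For a linear node, $s_\ell=\xi_W\delta_i$, where $\xi_W$ is the corresponding block of $\xi$, and the bound follows. For a mixing node it follows from Taylor's theorem.

For an activation node, $s_\ell=\psi(\delta_i)$ coordinatewise. Write $\delta_i=a+a'$ with $a=A_i\xi'$ and $a'=A_i\xi''+e_i$. Then $[a]\le\rho$, and $|a'|\le C\rho^2$ by the induction hypothesis. Put
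$$w_j=|a_j|+\min(m^{-1/2},|a'_j|).$$
Since $m\min(m^{-2},t^4)\le t^2$, we have $[w]\le[a]+|a'|^{1/2}\le C\rho$. By (B.3),
$$|\psi_j'(d)|\le C\min(1,\sqrt m\,w_j)\quad\text{for all $d$ between $a_j$ and $a_j+a_j'$.}\tag{B.4}$$
Also $|\psi_j(a_j)|\le C\sqrt m\,a_j^2$. Hence $|s_\ell|\le C[a]^2+C|a'|\le C\rho^2$.

(ii) Fix a unit vector $v$ and let $t_\ell=D_\theta h_\ell(\theta_0+\xi)v$, so that $|t_\ell|\le C$. The vectors $t_\ell-A_\ell v$ satisfy (B.1). Their source $\tilde s_\ell$ is the change in $D\varphi_\ell$ between the two networks, applied to $(v,t_{<\ell})$.

For a linear node, $\tilde s_\ell=v_W\delta_i+\xi_Wt_i$ has norm at most $C\rho$. The same bound holds for a mixing node. For an activation node, $\tilde s_\ell=\psi'(\delta_i)\odot t_i$, and (B.4), (B.2) and regularity give
$$|\langle b_\ell,\tilde s_\ell\rangle|\le C\sqrt m\,|b_\ell\odot w|\,|t_i|\le C[b_\ell][w]\le C\rho .$$
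Summing over the nodes yields $|\langle\nabla R(\xi),v\rangle|\le C\rho$.

(iii) Take $\rho=\|\xi\|_x\le1$ and $\xi''=0$. Differentiating the network twice along $\xi$ and using (B.1) gives $\frac12\xi^TH\xi=\sum_\ell\langle b_\ell,s_\ell^0\rangle$. For linear, activation and mixing nodes respectively, $s_\ell^0$ equals
$$\xi_WA_i\xi,\qquad\tfrac12\sqrt m\,\big(\sigma_j''(A_i\xi)_j^2\big)_j,\qquad\tfrac12D^2\Psi(A_{<\ell}\xi,A_{<\ell}\xi).$$
Each has norm at most $C\rho^2$. This proves the first claim, which extends to all $\xi$ by homogeneity.

From the proof of (i), $R(\xi)=\sum_\ell\langle b_\ell,s_\ell\rangle$. For linear and mixing nodes, $|s_\ell-s_\ell^0|\le C\rho^3$, because $|e_i|\le C\rho^2$ for all $i$. For an activation node, (B.3) and (B.4) bound coordinate $j$ of $s_\ell-s^0_\ell$ by $C(\sqrt m\,w_j|a_j'|+m|a_j|^3)$. By (B.2),
$$|\langle b_\ell,s_\ell-s_\ell^0\rangle|\le C[b_\ell]\big([w]\,|a'|+[a]^3\big)\le C\rho^3.\qquad∎$$

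**Lemma 3.** *We have $\mathbb E\|u\|_x^4\le Cm^2$ and $|G_x|\le Cm$. Let $U$ be a $P\times n$ standard Gaussian matrix. With probability at least $1-e^{-n}$, every $z\in\mathbb R^n$ admits a decomposition*
$$Uz=\xi'+\xi'',\qquad\|\xi'\|_x\le C\sqrt m\,|z|,\qquad|\xi''|\le6\sqrt n\,|z| .$$

*Proof.* By (F2), $\mathbb E\|u\|_{\rm op}^4\le Cm^2$. Each coordinate of $A_\ell u$ is a centered Gaussian of variance at most $C$, so $\mathbb E[A_\ell u]^4\le Cm^2$. Since $G_x=\mathbb E\,u^THu$, Lemma 2(iii) gives $|G_x|\le Cm$.

For $C$ large, the set $\{\|\xi\|_x\le C\sqrt m\}$ has Gaussian measure at least $1/2$. Its closed Euclidean $3\sqrt n$-neighborhood $D$ is symmetric and convex. By (F1), $D$ has measure at least $1-e^{-9n/2}$.

Take a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. With probability at least $1-e^{-n}$, the matrix $U$ maps the net into $D$. Let $\Lambda$ be the operator norm of $U$ into the normed space with unit ball $D$. Then $\Lambda\le1+\Lambda/2$, so $\Lambda\le2$. ∎

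## C Random Subspaces

### C.1 Uniform expansion

By Lemma 2, $R$ is $C\rho$-Lipschitz and bounded by $C\rho^2$ on the convex set $\mathcal B_\rho$. Let $\hat R$ be its extension to $\mathbb R^P$ given by (F4).

**Proposition 1.** *Let $U$ be a $P\times n$ standard Gaussian matrix. Suppose that $r^2m\le\lambda$ and $r\sqrt n\le\lambda$, where $\lambda\le c$. Put $\rho=C_1\sqrt\lambda$ for a suitable constant $C_1$. With probability at least $1-3e^{-n}$, every $|z|\le r$ satisfies $Uz\in\mathcal B_\rho$ and*
$$\Big|R(Uz)-\tfrac12|z|^2G_x\Big|\le C\lambda\Big(\sqrt{\lambda\log(1/\lambda)}+e^{-n/2}\Big).$$

*Proof.* For $C_1$ large, the event of Lemma 3 implies $Uz\in\mathcal B_\rho$ for all $|z|\le r$. We take $c$ small enough that $\rho\le1$.

*The mean.* Fix $|z|\le r$. Let $\xi=Uz$, which is distributed as $|z|u$, and let $X=\|\xi\|_x$. Then $\mathbb EX^4\le C\lambda^2$.

The quantity $|\hat R(\xi)-\frac12\xi^TH\xi|$ is always at most $C(\lambda+X^2)$. If $\xi\in\mathcal B_\rho$, it is at most $CX^3$: this follows from Lemma 2(iii) when $X\le1$, and from the previous bound when $X>1$. Since $\mathbb P(\xi\notin\mathcal B_\rho)\le e^{-n}$, the Cauchy–Schwarz inequality gives
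$$\big|\mathbb E\hat R(Uz)-\tfrac12|z|^2G_x\big|\le C\lambda^{3/2}+C\lambda e^{-n/2}.$$

*A net.* The map $u\mapsto\hat R(|z|u)$ is $C\rho r$-Lipschitz. Take a $\lambda r$-net of the ball $|z|\le r$ with at most $(3/\lambda)^n$ points, and apply (F1) with $t^2=2n(1+\log(3/\lambda))$. With probability at least $1-2e^{-n}$, every point of the net satisfies
$$|\hat R(Uz)-\mathbb E\hat R(Uz)|\le C\rho rt\le C\lambda^{3/2}\sqrt{\log(1/\lambda)} .$$

*The whole ball.* On the event of Lemma 3, $\hat R(Uz)=R(Uz)$ on the ball, and $\|Uz\|_{\rm op}\le2\rho|z|/r$ for all $z$. By Lemma 1, the map $z\mapsto R(Uz)$ is then $C\rho/r$-Lipschitz on the ball. The map $z\mapsto\frac12|z|^2G_x$ is $C\lambda/r$-Lipschitz there. Passing from the net to the ball therefore costs at most $C\lambda^{3/2}$. ∎

### C.2 Reachable outputs

For the rest of this appendix we assume the hypotheses of Theorem 1. Let $U$ be a $P\times n$ standard Gaussian matrix with $n/(\chi m)\to\alpha\in(0,\infty)$. Since $n=o(P)$, its singular values lie in $[\sqrt P/2,2\sqrt P]$ with probability tending to one. Put
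$$s(z)=\frac{m|z|^2}{\chi},\qquad\bar Y(z)=\frac{JUz}{\chi}+\frac{s(z)}2\,g .$$
For fixed $M$, apply Proposition 1 to each input, with $r^2=M\chi/m$ and with $\lambda$ a large multiple of $\chi$. This gives
$$\sup_{s(z)\le M}|Y(\theta_0+Uz)-\bar Y(z)|_\infty\to0\quad\text{in probability.}\tag{C.1}$$

**Proposition 2.** *Let $y\ne0$. The following statements hold with probability tending to one.*

1. *If $\alpha>\alpha^*(y)$, there is $z$ with $s(z)=s^*$ and $\bar Y(z)=y$.*
2. *If $\alpha<\alpha^*(y)$, every $\xi$ in the range of $U$ with $m|\xi|^2/P\le c_0$ satisfies $|Y(\theta_0+\xi)-y|_\infty>\varepsilon$, for a fixed $\varepsilon>0$.*

*Proof.* The matrix $\Gamma=\Theta^{-1/2}JU$ is an $N\times n$ standard Gaussian matrix, so $\Gamma\Gamma^T/n\to I_N$ in probability.

(i) Let $v=\Theta^{-1/2}(y-s^*g/2)$. By (3.1), $|v|^2\to\alpha^*(y)s^*$. The solution of $\Gamma z=\chi v$ of least norm therefore has $s(z)\to\alpha^*(y)s^*/\alpha<s^*$. Since $n>N$, we can add a vector of $\ker\Gamma$ to obtain $s(z)=s^*$. Then $\bar Y(z)=y$.

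(ii) It suffices to consider $\xi=Uz$ with $m|z|^2\le4c_0$.

*Large $s(z)$.* Choose $i$ such that $\gamma=|g_{\infty,i}|>0$. For an integer $j_0$ with $2^{j_0}\ge\alpha+1$, consider the scales $\lambda_j=2^j\chi$ with $j\ge j_0$ and $\lambda_j\le8c_0$.

Apply Proposition 1 to $x_i$ at each scale, with $r^2=\lambda_j/m$. We use dimension $n_j=\lfloor\lambda_jm\rfloor\ge n$, adding independent columns to $U$. The total failure probability is at most $3\sum_je^{-n_j}$, which tends to zero. Also, row $i$ of $JU$ has norm at most $C\sqrt n$ with probability tending to one.

On these events, every $z$ with $\lambda_j/2<m|z|^2\le\lambda_j$ satisfies
$$|Y_i(\theta_0+Uz)|\ge2^j\Big(\frac{|g_i|}4-C\sqrt{\lambda_j\log(1/\lambda_j)}-Ce^{-n/2}-C\sqrt{(\alpha+1)2^{-j}}\Big).$$
Choose $c_0$ small in terms of $K$ and $\gamma$, and then choose $j_0$ large. For large $m$, the right side is at least $2^{j_0}\gamma/8>|y|_\infty+1$. This handles all admissible $z$ with $s(z)>M:=2^{j_0}$.

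*Bounded $s(z)$.* Fix $\alpha<\alpha'<\alpha^*(y)$. With probability tending to one, $|\Gamma z/\chi|^2\le\alpha's(z)$ for all $z$. By (3.1), the point
$$\Theta_\infty^{1/2}\Gamma z/\chi+s(z)g_\infty/2$$
then belongs to the closed set $\{\alpha^*\le\alpha'\}$, which does not contain $y$. By (C.1), this point is within $o(1)$ of $Y(\theta_0+Uz)$, uniformly over $s(z)\le M$. Take $\varepsilon<1$ smaller than half the $\ell_\infty$ distance from $y$ to this closed set. ∎

### C.3 Algorithms

The next lemma is a standard consequence of a hidden random rotation; compare Woodworth & Srebro (2016).

**Lemma 4.** *Let $n\le P$. The update returned by a basis-free algorithm after at most $n-1$ queries lies in a uniformly distributed $n$-dimensional subspace.*

*Proof.* Condition on the internal randomness of the algorithm. Add dummy queries if needed, and treat the returned point as query $n$.

By Gram–Schmidt, choose orthonormal vectors $e_1,\dots,e_n$ such that query $k$ lies in the span of $e_1,\dots,e_k$, with $e_k$ determined by the earlier replies. By induction, those replies and $e_k$ are functions of $Oe_1,\dots,Oe_{k-1}$.

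Again by induction, conditionally on these images, $O$ is uniform among the orthogonal maps taking these values. Hence $Oe_k$ is uniform on the unit sphere of their orthogonal complement. The frame $(Oe_k)_{k\le n}$ is therefore Haar distributed, and its span contains the update. ∎

This subspace has the same law as the range of $U$. Proposition 2(ii) thus gives the second part of Theorem 1.

**Proposition 3.** *If $\alpha>\alpha^*(y)$, a basis-free algorithm with $n+1$ queries returns $\xi$ such that $Y(\theta_0+\xi)\to y$ and $m|\xi|^2/P\to0$ in probability.*

*Proof.* The algorithm draws $n$ Gaussian directions. Their images under $O$ are the columns $u_k$ of a standard Gaussian matrix $U$.

It first queries $\theta_0+m^{-4}u_k$ for each $k$. By Lemma 3 and Markov's inequality, $\|u_k\|_{x_i}\le m$ for all $k$ and $i$, with probability tending to one. By Lemma 2(iii), the replies multiplied by $m^4$ give each column of $JU/\chi$ up to an error $Cm^{-2}/\chi=o(1)$.

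It then queries $\theta_0+\sqrt{\chi/m}\,u_1$. By (C.1), and since $\chi m\to\infty$, the reply is $g/2+o(1)$.

On each set $s(z)\le M$ we have $|z|_1\le\sqrt n\,|z|=O(\chi)$. The algorithm therefore knows $\bar Y$ on this set up to a uniform error $o(1)$. It also has consistent estimates of $g_\infty$ and, through $JU(JU)^T/n$, of $\Theta_\infty$. These give an estimate $\hat s\to s^*$.

The algorithm returns $\xi=Uz$, where $z$ minimizes the estimated distance from $\bar Y(z)$ to $y$ over $s(z)\le2\hat s$. Proposition 2(i) and (C.1) give $Y(\theta_0+\xi)\to y$. Finally, $m|\xi|^2/P\le4\chi s(z)\to0$. ∎

Applying Proposition 3 with a ratio strictly between $\alpha^*(y)$ and $\alpha$ gives the first part of Theorem 1.

## D The Dynamics of MeZO

We prove Theorem 2. Put $\epsilon=\sqrt{\chi\log(1/\chi)}+\sqrt\eta$. We may assume $\mathcal E\le c$, since otherwise the claim is trivial.

**State variables.** Write (2.2) as $\theta_{k+1}=\theta_k-\eta\chi d_ku_k$, and define
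$$w_k=-\eta\sum_{j<k}d_jJu_j,\qquad\tau_k=\eta\sum_{j<k}d_j^2,\qquad X_k=(w_k,\tau_k).$$
For $X=(w,\tau)\in\mathbb R^{N+1}$, set
$$p(X)=w+\tfrac12(\kappa\tau+\nu)g,\qquad V(X)=\big(-\Theta\nabla\mathcal C(p(X)),\ q(p(X))\big).$$
The entries of $\Theta$ and $g$ are bounded, and $\nu\le K\kappa$. By (2.1), $V$ is bounded and Lipschitz for $|\cdot|_\infty$ on bounded sets, with constants independent of $N$.

Let $X(t)=(w(t),\tau(t))$ solve $\partial_tX=V(X)$ with $X(0)=0$. Then $y=w+\kappa\tau g/2$ solves (3.2), and the hypothesis on $y$ gives $|X(t)|_\infty\le C$ on $[0,\eta T]$.

Let $\mathcal F_k$ be generated by $(u_j,\mathcal C_j)_{j<k}$. Let $S$ be the first $k\le T$ such that $|X_k-X(k\eta)|_\infty>1$, with $S=T$ if there is none. This is a stopping time.

**The good event.** Let $n=\lceil K/\eta\rceil\ge T$, and let $U$ have columns $u_0,\dots,u_{n-1}$. Then $\theta_k-\theta_0=Uz_k$, where $z_k$ is supported on the first $k$ coordinates and $|z_k|^2=\eta\chi^2\tau_k$. The coefficient vectors of the two probes at step $k$ have squared norm $|z_k|^2+\mu^2$.

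Whenever $|X_k-X(k\eta)|_\infty\le1$, these squared norms are at most $r^2:=C\eta\chi^2$. Both $r^2m$ and $r\sqrt n$ are at most $\lambda:=C\chi$.

Let $\mathcal G$ be the event that the conclusion of Proposition 1 holds for all $N$ inputs with these values. Then $\mathbb P(\mathcal G^c)\le3Ne^{-1/\eta}\le C\mathcal E$. The corresponding radius satisfies $\rho\le C\epsilon$.

**One step.** Let $\hat R_i$ be the extension associated with $x_i$, and define
$$D_{k,i}=\frac{\hat R_i(Uz_k+\mu u_k)-\hat R_i(Uz_k-\mu u_k)}{2\mu},\qquad Z_k=1+|Ju_k|_\infty+\frac{|D_k|_\infty}\rho .$$
The vector $Uz_k=\theta_k-\theta_0$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the variable $D_{k,i}$ is therefore an odd $C\rho$-Lipschitz function of $u_k$, and in particular it is centered. By (F1) and a union bound,
$$\mathbb EZ_k^4\le C\log^2(2N).\tag{D.1}$$
This estimate does not condition on $\mathcal G$.

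Let $Y_k^\pm=Y(\theta_k\pm\mu u_k)$. Recall that $\mu/\chi\le\sqrt{K\eta}$. On $\mathcal G$ and for $k<S$, Proposition 1 gives
$$|Y_k^\pm-p(X_k)|_\infty\le C\epsilon Z_k,\qquad Y_k^+-Y_k^-=\frac{2\mu}\chi\,(Ju_k+D_k).$$
Hence $d_k=\langle\gamma_k,Ju_k+D_k\rangle$, where $\gamma_k$ is the average of $\nabla\mathcal C_k$ on the segment from $Y_k^-$ to $Y_k^+$. By (2.1), $|\gamma_k-\nabla\mathcal C_k(p(X_k))|_1\le C\epsilon Z_k$.

Define $d_k^0=\langle\nabla\mathcal C_k(p(X_k)),Ju_k\rangle$. For $k<S$ we always have $|d_k^0|\le CZ_k$, and on $\mathcal G$ we also have $|d_k-d_k^0|\le C\epsilon Z_k^2$. With $B_k=(-d_k^0Ju_k,\,(d_k^0)^2)$, it follows that
$$|X_{k+1}-X_k-\eta B_k|_\infty\le C\eta\epsilon Z_k^4\qquad\text{on $\mathcal G$, for $k<S$.}\tag{D.2}$$

**Summation.** Since $\mathbb E[B_k\mid\mathcal F_k]=V(X_k)$, the process
$$M_k=\eta\sum_{j<k}\mathbf 1_{j<S}\big(B_j-V(X_j)\big)$$
is a martingale. Its increments have sup norm at most $C\eta Z_j^2$. By (F3), (D.1) and $\eta T\le K$,
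$$\mathbb E\max_{k\le T}|M_k|_\infty\le C\sqrt\eta\,\log^{3/2}(2N).$$
We also have $X(k\eta)=\eta\sum_{j<k}V(X(j\eta))+O(\eta)$. On $\mathcal G$, estimate (D.2) and the discrete Grönwall inequality give
$$\max_{k\le S}|X_k-X(k\eta)|_\infty\le\Xi:=C\Big(\eta+\max_{k\le T}|M_k|_\infty+\epsilon\eta\sum_{k<T}Z_k^4\Big),$$
and $\mathbb E\,\Xi\le C\mathcal E$.

On $\mathcal G\cap\{\Xi\le1\}$ the stopping condition is never met, so $S=T$ and $|z_k|\le r$ for all $k\le T$. Proposition 1 then gives $|Y(\theta_k)-w_k-\kappa\tau_kg/2|_\infty\le C\epsilon$. Therefore $|Y(\theta_k)-y(k\eta)|_\infty\le C(\Xi+\epsilon)$ for all $k\le T$.

The expectation in Theorem 2 is thus at most
$$\mathbb P(\mathcal G^c)+\mathbb P(\Xi>1)+C(\mathbb E\,\Xi+\epsilon)\le C\mathcal E.\qquad∎$$

## E The Lower Bound for All Algorithms

We prove Theorem 3. Let $x\in\mathbb R^m$ be a unit vector, and let $\gamma\sim\mathcal N(0,I_m)$ be hidden from the algorithm. The trainable parameter is $W\in\mathbb R^{m\times m}$, with $W_0=0$, and
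$$f_W(x)=\frac1m\sum_{j=1}^m\big(1-\cos a_j+\gamma_j\sin a_j\big),\qquad a=\sqrt m\,Wx .$$
This network has one linear node, two activation nodes and a frozen readout. The backpropagated vectors at the activation nodes are $m^{-1/2}(1,\dots,1)$ and $m^{-1/2}\gamma$.

The network is regular for an absolute constant $K$ whenever $m^{-1}\sum_j\gamma_j^4\le4$. By Chebyshev's inequality, this has probability $1-O(1/m)$. Direct differentiation gives $\Theta=|\gamma|^2/m$ and $G=m$.

Condition on the internal randomness of the algorithm, and treat the returned point as query $T+1$. A query reveals only $\langle\gamma,v\rangle$, where $v=(\sin a_j)_j$ is known to the algorithm.

By Gram–Schmidt, choose orthonormal vectors $e_1,\dots,e_{T+1}$ such that the vector $v$ of query $k$ lies in the span of the first $k$ of them. Each $e_k$ is determined by the numbers $\langle\gamma,e_j\rangle$ with $j<k$. Conditionally on these numbers, the component of $\gamma$ orthogonal to $e_1,\dots,e_{k-1}$ is still standard Gaussian. The variables $\langle\gamma,e_k\rangle$ are therefore independent standard Gaussians. Let $Q$ be the sum of their squares.

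At the returned point, $\langle\gamma,v\rangle\ge-\sqrt Q\,|v|$. Since $1-\cos t\ge\frac12\sin^2t$ for all real $t$,
$$f_W(x)-f_{W_0}(x)\ge\frac1m\Big(\frac{|v|^2}2-\sqrt Q\,|v|\Big)\ge-\frac Q{2m}.$$
Dividing by $\chi$ completes the proof. ∎
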